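# Input convex neural networks: a sharp lower bound for the universal approximation of anisotropic polyconvex energies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Averaging an input convex network over 24 fixed vectors built from the signed singular values gives a universal approximator of isotropic polyconvex energies. We show that, in three dimensions, this construction has no counterpart for any other material symmetry. We consider modules that average a convex function over finitely many feature vectors. Arbitrarily many copies of finitely many modules may be combined by a convex, non-decreasing outer network. Each module must be polyconvex and invariant by construction, and its features may depend on trainable parameters in a tame (o-minimal) way. Within this class, the least number of feature parameters per module that permits universal approximation near the undeformed state is **0 for isotropy, 13 for transverse isotropy and 14 for every finite symmetry group**. The lower bounds hold for all widths, depths and numbers of evaluations, for compressible and incompressible materials alike. They are attained by the known Procrustes invariants. For $n$ fixed modules of bounded size, we also determine the optimal worst-case error for a family of stress-free energies on a suitable finite set of deformations. Its order is $n^{-2/13}$ for transverse isotropy and $n^{-1/7}$ for finite groups.

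**Keywords:** input convex neural networks, anisotropic hyperelasticity, polyconvexity, universal approximation, lower bounds

## 1 Introduction

### 1.1 Motivation for universal polyconvex networks

Polyconvexity (Ball, 1977) can be built into a learned constitutive model by means of input convex neural networks (ICNNs) (Amos et al., 2017; Klein et al., 2022; Linden et al., 2023). The choice of inputs may, however, exclude admissible materials. Neither more data nor a larger network removes the resulting error.

Geuken et al. (2025) solved this problem for isotropic materials. Their convex signed singular value neural network (CSSV-NN) is polyconvex, frame-indifferent, isotropic and universal, although its inputs are fixed once and for all. They name incompressible and anisotropic materials as the next targets. The present work determines how far their construction extends to anisotropy.

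### 1.2 Physical constraints in the anisotropic setting

Let $G$ be a closed subgroup of $SO(3)$. There are three cases:

- $G$ is finite, as for triclinic, orthotropic and cubic materials.
- The identity component $G^0$ consists of the rotations about one axis, which we take to be $e_3$. This is transverse isotropy.
- $G=SO(3)$. This is isotropy.

We write $\mathcal P_G$ for the set of energies $\Psi\colon\mathbb R^{3\times3}\to\mathbb R\cup\{\infty\}$ with the following two properties.

1. *Frame-indifference and material symmetry:* $\Psi(QFR^T)=\Psi(F)$ for all $Q\in SO(3)$ and $R\in G$.
2. *Polyconvexity:* $\Psi(F)=\widehat\Psi(F,\operatorname{cof}F,\det F)$ with $\widehat\Psi$ convex and lower semicontinuous.

Throughout, $V$ is a compact neighborhood of the identity $I$, either in $GL^+(3)$ (compressible case) or in $SL(3)$ (incompressible case). It may be arbitrarily small. A class of networks is *universal on $V$* if it uniformly approximates every $\Psi\in\mathcal P_G$ that is finite and continuous on $V$.

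### 1.3 Open challenge of an anisotropic counterpart of the signed singular values

The individual inputs of a CSSV-NN need not be polyconvex. Only the average of the network evaluations is. Obstructions for lists of polyconvex invariants therefore do not rule out a similar device for anisotropic materials. Nor do they rule out inputs with trainable directions or structural tensors. We treat both possibilities together, for the class of networks defined in Section 3. The main points are:

- For $G\ne SO(3)$, no finite list of admissible modules with fixed features is universal. No regularity of the features is assumed.
- With tame trainable features, universality requires 13 parameters in some module for transverse isotropy and 14 for finite $G$. Both numbers suffice.
- The obstruction appears on one finite set of isochoric deformations, independent of the architecture.
- On this set, and for the energies constructed below, the optimal error of $n$ fixed modules of bounded size has order $n^{-2/13}$ and $n^{-1/7}$, respectively.

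Section 2 recalls three existing approaches, and Section 3 defines a class of networks containing them. Section 4 constructs the energies that are hard to approximate. Section 5 proves the main theorems, and Section 6 concludes.

## 2 Existing designs of frame-indifferent and polyconvex networks

### 2.1 Approach 1: Fixed or trainable invariants

The usual design applies a convex, non-decreasing function to polyconvex invariants such as $|Fa|^2$ and $|(\operatorname{cof}F)a|^2$ (Klein et al., 2022). It can be combined with averaging over a finite symmetry group (Klein et al., 2026). Directions can also be learned; see Thakolkaran et al. (2022) and, in two dimensions, Ares de Parga et al. (2026).

The closest negative results are due to Schneider (2026). He derives order and Jensen-type certificates on finitely many deformations and uses them to show that several classical invariant systems and published networks are not universal. His barriers concern specific systems. As he points out, they do not exclude finite representations in general, and they cover neither of the next two approaches.

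### 2.2 Approach 2: Procrustes invariants

Put $M(F)=(F,\operatorname{cof}F)\in\mathbb R^{3\times6}$, with the Frobenius product $\langle\cdot,\cdot\rangle$. The group $\Gamma=SO(3)\times G$ acts by
$$
(Q,R)F=QFR^T,\qquad (Q,R)(A,B)=(QAR^T,QBR^T).
$$
The action is orthogonal, and $M(\gamma F)=\gamma M(F)$. For $\beta=(A,B)\in\mathbb R^{3\times 6}$ define
$$
h_\beta(F)=\max_{\gamma\in\Gamma}\,\langle\beta,\gamma M(F)\rangle . \tag{1}
$$
Then $h_\beta\in\mathcal P_G$. As a function of $\beta$, the value $h_\beta(F)$ is convex, positively homogeneous and $\Gamma$-invariant.

Procrustes invariants depending jointly on $F$ and $\operatorname{cof}F$, and approximation by finite families adapted to the target, are known; see Schneider (2026, Section 1, and references 66 and 67 there). We claim no novelty for this construction. Our question is whether a different design can do with fewer parameters.

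### 2.3 Approach 3: Averaging over signed singular values

Let $\nu_1,\nu_2,\nu_3$ be signed singular values of $F$. The CSSV-NN is
$$
\frac1{24}\sum_{j=1}^{24}\mathcal{NN}(x^{(j)}(F)), \tag{2}
$$
where the $x^{(j)}$ arise from $(\nu_1,\nu_2,\nu_3,\nu_1\nu_2,\nu_1\nu_3,\nu_2\nu_3,\nu_1\nu_2\nu_3)$ by permutations and even sign changes of the $\nu_i$. By the criterion of Wiedemann and Peter (2023), (2) belongs to $\mathcal P_{SO(3)}$ for every convex $\mathcal{NN}\colon\mathbb R^7\to\mathbb R$. Universality is due to Geuken et al. (2025, Theorem 3).

## 3 A class of averaged input convex networks

A **module** with $N$ evaluations, $d$ inputs and $k$ feature parameters consists of:

- a nonempty set $\Theta\subset\mathbb R^k$;
- features $x^{(j)}\colon V\times\Theta\to\mathbb R^d$ and weights $w_j\colon V\times\Theta\to\mathbb R$, for $j=1,\dots,N$;
- a possibly empty set of input coordinates, called monotone.

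Its *outputs* are the functions
$$
\psi(F)=\sum_{j=1}^N w_j(F;\theta)\,\mathcal{NN}\big(x^{(j)}(F;\theta)\big). \tag{3}
$$
Here $\theta\in\Theta$, and $\mathcal{NN}\colon\mathbb R^d\to\mathbb R$ is any convex function that is non-decreasing in the monotone coordinates. This includes ICNNs of every size. Their internal weights are not counted in $k$. A module with $k=0$ is called *fixed*.

An **architecture** is a finite list of modules. Its *networks* are
$$
\Psi^{\mathcal{NN}}(F)=\Phi\big(\psi_1(F),\dots,\psi_L(F),\det F\big). \tag{4}
$$
The number $L$ is arbitrary. Each $\psi_l$ is an output of one of the modules, with its own $\theta$ and its own $\mathcal{NN}$. The function $\Phi\colon\mathbb R^L\times(0,\infty)\to\mathbb R$ is any convex function that is non-decreasing in its first $L$ arguments.

We use two conditions on an architecture.

- It is **admissible** if every output (3) agrees on $V$ with an energy in $\mathcal P_{G^0}$. For finite $G$, this asks only for polyconvexity and frame-indifference.
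- It is **tame** if the maps $\theta\mapsto(w_j(F;\theta),x^{(j)}(F;\theta))$, for each fixed $F$, are definable in a common o-minimal expansion of the real field.

**Remark 1.** Tameness prevents a space-filling curve from hiding several parameters in one. It holds automatically for fixed modules. It also holds for every finite formula built from arithmetic, roots, eigenvalues, maxima, $\exp$, $\ln$ and trigonometric functions of bounded angles (van den Dries and Miller, 1994).

We need the following standard facts (van den Dries, 1998, Chapters 3 and 4). Semialgebraic sets are definable, and so are sets described by first-order formulas in definable sets. Dimension does not increase under definable maps or under closure. If a definable map has fibers of dimension at most $q$, its domain has dimension at most $q$ plus that of its image. A definable set of dimension $q$ is a finite union of cells of dimension at most $q$, one of which has dimension $q$.

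The CSSV-NN is an admissible fixed module for $G=SO(3)$. From now on, $G\ne SO(3)$. We set $\Gamma^0=SO(3)\times G^0$ and
$$
r=\dim\Gamma,\qquad \kappa=17-r=\begin{cases}14,&G\text{ finite},\\13,&G\text{ transversely isotropic}.\end{cases}
$$
The letter $C$ denotes positive constants depending only on $G$ and $V$.

## 4 Construction of rigid polyconvex energies

We find an open set of $\beta$ for which $h_\beta$ cannot be split into other admissible energies, even on finitely many deformations. First, we verify an infinitesimal property for one explicit $\beta$. Second, we turn it into a finite set of test states. Third, we prove a rigidity estimate on these states.

Let $\Omega=e_2\otimes e_1-e_1\otimes e_2$ and $\eta=\operatorname{diag}(\Omega,\Omega)\in\mathbb R^{6\times6}$. The Lie algebra $\mathfrak g$ of $\Gamma$ acts by the skew-adjoint maps
$$
\beta\mapsto W\beta+\omega\,\beta\eta,\qquad W^T=-W,\quad\omega\in\mathbb R,
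$$
with $\omega=0$ if $G$ is finite. Define
$$
L_\beta=(\mathfrak g\beta)^\perp,\qquad Z_\beta=\{F\in SL(3):M(F)\in L_\beta\}.
$$
By skew-adjointness, $L_\beta$ contains $\beta$ and every maximizer of $\langle\beta,\cdot\rangle$ on a $\Gamma$-orbit. The set $Z_\beta$ is given by the $r+1$ equations
$$
\det F=1,\qquad\langle\xi\beta,M(F)\rangle=0\quad\text{for $\xi$ in a basis of }\mathfrak g. \tag{5}
$$

### 4.1 An explicit example

Call a subspace $T\subset\mathbb R^{3\times3}$ *balanced* if it contains an invertible matrix and, for every matrix $D\ne0$, some $H\in T$ satisfies $D:\operatorname{cof}H<0$. This property passes to larger subspaces. By compactness of the unit sphere of matrices $D$, it is also stable under small perturbations of $T$. Testing subspaces by combinations of minors is a classical device; compare Bhattacharya et al. (1994).

Let $\beta_*=(A,B)$ with
$$
A=\begin{pmatrix}3&1&0\\1&5&0\\0&0&0\end{pmatrix},\qquad
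B=\begin{pmatrix}-1&1&0\\1&-2&0\\0&0&0\end{pmatrix}.
$$

**Lemma 1 (Balanced tangent space).** *The identity is the only maximizer of $\langle\beta_*,M(\cdot)\rangle$ on $SO(3)$. At $(\beta,F)=(\beta_*,I)$, the differentials of the equations (5) are linearly independent and their common kernel is balanced.*

*Proof.* For $Q\in SO(3)$,
$$
\langle\beta_*,M(I)-M(Q)\rangle=(A+B):(I-Q)=\tfrac12\big|(I-Q)(A+B)^{1/2}\big|^2 .
$$
The matrix $A+B$ is positive semidefinite with range spanned by $e_1,e_2$. Hence this expression vanishes only for $Q=I$.

For the second claim it suffices to treat transverse isotropy, because the finite case omits one equation. The differential of $\operatorname{cof}$ at $I$ is $H\mapsto(\operatorname{tr}H)I-H^T$.

The determinant gives $\operatorname{tr}H=0$. The equations for $\xi\beta=W\beta$ say that $FA+(\operatorname{cof}F)B$ is symmetric. Their linearization says that $AH^T-BH$ is symmetric, that is,
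$$
H_{21}=4H_{12},\qquad 3H_{31}+H_{32}=H_{23}-H_{13},\qquad H_{31}+5H_{32}=H_{13}-2H_{23}.
$$
For the last equation take $\xi\beta=\Omega\beta-\beta\eta=([\Omega,A],[\Omega,B])$. Both commutators are symmetric and traceless, so the linearization is
$$
[\Omega,A-B]:H=-3(H_{12}+H_{21})=0 .
$$
The solutions of the five linear equations are
$$
H=\begin{pmatrix}a&0&-7(u+v)\\0&b&-(4u+6v)\\u&v&-a-b\end{pmatrix},\qquad a,b,u,v\in\mathbb R .
$$
They form a space $T$ of dimension four, so the equations are independent. The space contains the invertible matrix $\operatorname{diag}(1,1,-2)$. On $T$,
$$
\operatorname{cof}H=\begin{pmatrix}
v(4u+6v)-b(a+b)&-u(4u+6v)&-bu\\
-7v(u+v)&7u(u+v)-a(a+b)&-av\\
7b(u+v)&a(4u+6v)&ab
\end{pmatrix}.
$$
These nine quadratic forms are linearly independent. Indeed, setting $u=v=0$ in a linear relation eliminates the three diagonal coefficients. The other entries form three independent pairs, lying in the spans of $\{bu,bv\}$, $\{au,av\}$ and $\{u^2,uv,v^2\}$.

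Now let $(a,b,u,v)$ be a centered Gaussian vector with
$$
\mathbb Ea^2=7,\quad\mathbb Eb^2=4,\quad\mathbb Eu^2=3,\quad\mathbb Ev^2=2,\quad\mathbb Euv=-2,
$$
and all other covariances zero. The covariance matrix is positive definite, and substitution gives $\mathbb E\operatorname{cof}H=0$. A form $D:\operatorname{cof}H$ that is non-negative on $T$ therefore vanishes on $T$. By independence, $D=0$. ∎

By continuity, there are open balls $U_*$ about $\beta_*$ and $O_*\subset V\cap SL(3)$ about $I$ on which the differentials of (5) remain independent, with balanced kernel. For $\beta\in U_*$ we thus have $\dim\mathfrak g\beta=r$, and $Z_\beta\cap O_*$ is a manifold of dimension $8-r$.

**Lemma 2 (Interior points).** *Let $\beta\in U_*$, let $O$ be relatively open in $Z_\beta\cap O_*$, and let $F_0\in O$. Then $M(F_0)$ is an interior point of $\operatorname{conv}M(O)$ relative to $L_\beta$.*

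*Proof.* Otherwise there is $\alpha\in L_\beta\setminus\{0\}$ with $\langle\alpha,M(F)-M(F_0)\rangle\ge0$ on $O$. The Lagrange multiplier rule gives $\xi\in\mathfrak g$ and $\mu\in\mathbb R$ such that
$$
q(F)=\langle\alpha-\xi\beta,M(F)-M(F_0)\rangle+\mu(\det F-1)
$$
has zero differential at $F_0$. Also $q(F_0)=0$ and $q\ge0$ on $O$. Expanding the minors, we obtain a matrix $D$ with
$$
q(F_0+H)=D:\operatorname{cof}H+\mu\det H\qquad\text{for all }H.
$$
Evaluate $q$ on curves $F_0+sH+\mathcal O(s^2)$ in $O$. The second-order term shows that $D:\operatorname{cof}H\ge0$ on the tangent space. This space is balanced, so $D=0$. The third-order term, for an invertible tangent vector and both signs of $s$, then gives $\mu=0$.

Thus $q$ vanishes identically and $\alpha=\xi\beta$. This contradicts $0\ne\alpha\in(\mathfrak g\beta)^\perp$. ∎

Call $\beta$ *generic* if it has rank three and some row of $\beta\eta$ lies outside the row space of $\beta$. Genericity is the non-vanishing of certain minors, and it holds for the matrix with rows $e_1,e_3,e_6\in\mathbb R^6$. Generic matrices therefore form an open set of full measure.

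**Lemma 3 (Recovery of the parameter).** *Let $\beta$ be generic. If $W\alpha\in\mathfrak g\beta$ for all skew matrices $W$, then $\alpha\in\mathbb R\beta$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^6$ onto the orthogonal complement of the row space of $\beta$. Write $W\alpha=W'\beta+\omega\beta\eta$ with $W'$ skew. Then $W\alpha\Pi=\omega\beta\eta\Pi$.

The linear map $W\mapsto W\alpha\Pi$ thus has rank at most one, and its kernel contains two independent skew matrices. These have no common nonzero null vector, so $\alpha\Pi=0$. Since $\beta\eta\Pi\ne0$, we always have $\omega=0$.

It follows that $\alpha=X\beta$ for a $3\times3$ matrix $X$, and that $WX=W'$ is skew for every $W$. Hence $Xv\perp Wv$ for all $v$ and $W$. Every vector is then an eigenvector of $X$, so $X$ is a multiple of $I$. ∎

### 4.2 A finite set of test states

**Lemma 4 (Test states).** *There are $F_0,\dots,F_m\in V\cap SL(3)$, a closed ball $U\subset U_*$ of generic matrices with positive radius, and $\tau>0$ with the following property. For each $\beta\in U$ there are points $z_i\in L_\beta$ on the orbits $X_i=\Gamma^0M(F_i)$ such that*
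$$
\langle\beta,z_i\rangle=h_\beta(F_i)>h_\beta(I),\qquad i=0,\dots,m, \tag{6}
$$
$$
\max_{1\le i\le m}\langle\alpha,z_i-z_0\rangle\ge\tau|\alpha|\qquad\text{for all }\alpha\in L_\beta. \tag{7}
$$

*Proof.* The orbit of $I$ is $SO(3)$. By Lemma 1 and compactness, if $(\beta,F)$ is close to $(\beta_*,I)$ and $\det F=1$, all maximizers of $\langle\beta,M(\cdot)\rangle$ on $\Gamma F$ lie in $O_*$.

The derivative of $\langle\beta_*,M(\cdot)\rangle$ at $I$ in a traceless direction $H$ is $4H_{11}+7H_{22}$. Hence $h_{\beta_*}(F)>h_{\beta_*}(I)$ for some $F\in SL(3)$ arbitrarily close to $I$. We can therefore choose a nonempty open set $V'\subset SL(3)$ such that, for $F\in V'$ and $\beta$ near $\beta_*$, all maximizers lie in $O_*$ and $h_\beta(F)>h_\beta(I)$.

For fixed $F$, the convex function $\beta\mapsto h_\beta(F)$ is differentiable almost everywhere. At such $\beta$ the maximizing point of $\Gamma M(F)$ is unique, since it equals the gradient. By Fubini's theorem there is a generic $\beta_0\in U_*$ near $\beta_*$ for which the maximizer is unique for almost every $F\in V'$.

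Let $Y$ be the set of $F\in O_*$ that satisfy $h_{\beta_0}(F)>h_{\beta_0}(I)$ and are the only maximizer of $\langle\beta_0,M(\cdot)\rangle$ on their orbit. This is a semialgebraic subset of $Z_{\beta_0}$. The set $\Gamma Y$ contains almost all of $V'$, so it has dimension eight, and $\dim Y\ge8-r$. Consequently $Y$ contains a nonempty relatively open subset $O$ of the manifold $Z_{\beta_0}\cap O_*$.

Pick $F_0\in O$. By Lemma 2 there are $F_1,\dots,F_m\in O$ such that $M(F_0)$ is interior to $\operatorname{conv}\{M(F_1),\dots,M(F_m)\}$ relative to $L_{\beta_0}$. This proves (6) and (7) for $\beta_0$, with $z_i=M(F_i)$.

For $\beta$ near $\beta_0$, choose any maximizers $z_i\in\Gamma M(F_i)$. Uniqueness at $\beta_0$ implies $z_i\to M(F_i)$ as $\beta\to\beta_0$. Since $X_i$ is relatively open in $\Gamma M(F_i)$, eventually $z_i\in X_i$. Moreover $L_\beta\to L_{\beta_0}$. Thus (6) and (7), with a smaller $\tau$, hold on a ball about $\beta_0$. ∎

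We fix these objects. The target energies are
$$
\Psi_\beta(F)=\max\{h_\beta(F)-h_\beta(I),\,0\},\qquad\beta\in U. \tag{8}
$$
They belong to $\mathcal P_G$ and are stress-free in the sense that $I$ is a global minimizer. By (6), they differ from $h_\beta$ by a constant on the test states.

Inequality (7) says that $\operatorname{conv}\{z_1,\dots,z_m\}$ contains the ball of radius $\tau$ about $z_0$ in $L_\beta$. In particular it contains $z_0+\delta(z_0-\bar z)$, where $\bar z$ is the mean of $z_1,\dots,z_m$ and $\delta>0$ is independent of $\beta$. Hence there are weights $t=t(\beta)\in\mathbb R^m$ with
$$
t_i\ge C^{-1},\qquad\sum_{i=1}^mt_i=1,\qquad\sum_{i=1}^mt_iz_i=z_0. \tag{9}
$$
Applying (7) to the projection of any $\alpha\in\mathbb R^{3\times6}$ onto $L_\beta$, and using (9), we also get
$$
\operatorname{dist}(\alpha,\mathfrak g\beta)\le C\max_{1\le i\le m}|\langle\alpha,z_i\rangle|. \tag{10}
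$$

### 4.3 Rigidity on the test states

For a function $\psi$ that is finite on the test states, put
$$
\Delta\psi=\big(\psi(F_i)-\psi(F_0)\big)_{i=1}^m .
$$
Call $\alpha\in\mathbb R^{3\times6}$ a *slope* of $y\in\mathbb R^m$ if
$$
\langle\alpha,z-M(F_0)\rangle\le y_i\qquad\text{for all }z\in X_i,\quad i=1,\dots,m.
$$
The vectors that have a slope form a convex cone $\mathcal K$ containing $\mathbb R^m_{\ge0}$.

For $\beta\in U$ choose $\gamma_\beta\in\Gamma^0$ with $z_0=\gamma_\beta M(F_0)$, and set
$$
y(\beta)=\Delta\Psi_\beta=\big(\langle\beta,z_i-z_0\rangle\big)_{i=1}^m .
$$
This vector has the slope $\gamma_\beta^{-1}\beta$. By (9) and (7),
$$
t(\beta)\cdot y(\beta)=0,\qquad C^{-1}\le|y(\beta)|\le C. \tag{11}
$$

**Lemma 5 (Rigidity).** *Let $\beta\in U$ and $t=t(\beta)$. If $y$ has a slope $\alpha$, then $t\cdot y\ge0$, and there is $c\in\mathbb R$ with*
$$
|\gamma_\beta\alpha-c\beta|^2\le C|\alpha|\;t\cdot y,\qquad
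|y-c\,y(\beta)|\le C\big(t\cdot y+|\gamma_\beta\alpha-c\beta|\big). \tag{12}
$$
*If $t\cdot y=0$, then $\gamma_\beta\alpha=c\beta$ and $y=c\,y(\beta)$ with $c\ge0$.*

*Proof.* Put $\alpha'=\gamma_\beta\alpha$. Since $X_i$ is $\Gamma^0$-invariant, $\langle\alpha',z-z_0\rangle\le y_i$ on $X_i$. Therefore
$$
g_i:=y_i-\langle\alpha',z_i-z_0\rangle\ \ge\ \max_{z\in X_i}\langle\alpha',z-z_i\rangle\ \ge0 .
$$
By (9), $\sum_it_ig_i=t\cdot y$. Thus $t\cdot y\ge0$ and $g_i\le C\,t\cdot y$.

For a unit skew matrix $W$, consider $\varphi(s)=\langle\alpha',e^{sW}z_i-z_i\rangle$. It satisfies $\varphi(0)=0$, $\varphi\le g_i$ and $|\varphi''|\le C|\alpha|$ on $\mathbb R$. Taylor's formula gives
$$
\langle W\alpha',z_i\rangle^2=\varphi'(0)^2\le C|\alpha|g_i .
$$
For an orthonormal basis $W_1,W_2,W_3$ of the skew matrices, (10) now yields
$$
\sum_{j=1}^3\operatorname{dist}(W_j\alpha',\mathfrak g\beta)^2\le C|\alpha|\;t\cdot y .
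$$
The left side is a quadratic form in $\alpha'$ that depends continuously on $\beta\in U$. By Lemma 3 its kernel is $\mathbb R\beta$. By compactness it is at least $C^{-1}\operatorname{dist}(\alpha',\mathbb R\beta)^2$. This proves the first estimate, with $c\beta$ the projection of $\alpha'$ onto $\mathbb R\beta$. The second follows from
$$
y_i-c\,y_i(\beta)=g_i+\langle\alpha'-c\beta,z_i-z_0\rangle .
$$

Finally, suppose that $t\cdot y=0$ and $c<0$. Then all $g_i$ vanish, so $z_i$ both minimizes and maximizes $\langle\beta,\cdot\rangle$ on $X_i$. The mean of $Qz_i$ over $Q\in SO(3)$ is zero, so $\langle\beta,z_i\rangle=0$ for $i\geq 1$. By (10), $\beta\in\mathfrak g\beta$. This contradicts $0\ne\beta\in L_\beta$. ∎

**Lemma 6 (The cone of admissible data).** *The cone $\mathcal K$ is closed and contains no line. Every slope $\alpha$ of $y$ satisfies $|\alpha|\le C|y|$. If $\psi\in\mathcal P_{G^0}$ is finite on the test states, then $\Delta\psi\in\mathcal K$.*

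*Proof.* By Lemma 5 and $y(\beta)\ne0$, the only slope of $y=0$ is $\alpha=0$. Hence $M(F_0)$ is an interior point of $\operatorname{conv}(X_1\cup\dots\cup X_m)$ in $\mathbb R^{3\times6}$. This gives the bound on slopes, which in turn implies that $\mathcal K$ is closed.

If $y$ and $-y$ lie in $\mathcal K$, then $t(\beta)\cdot y=0$. Both are then non-negative multiples of $y(\beta)$, so $y=0$.

Let $\widehat\psi$ be a convex representative of $\psi$. The function $\widehat\psi(\cdot,1)$ equals $\psi(F_i)$ on $X_i$. It is therefore finite near $M(F_0)$ and has a subgradient there. This subgradient is a slope of $\Delta\psi$. ∎

## 5 Lower bound theorem for anisotropic polyconvex functions

By Lemma 5, each $y(\beta)$ spans an extreme ray of $\mathcal K$. We now count the extreme rays that an architecture can supply. The principle that an indecomposable object can only be approximated by sums containing near-copies of it is classical (Shephard, 1964). Bakaev et al. (2025) develop it for the depth of convex networks.

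For a given architecture, define
$$
\operatorname{err}(\Psi)=\inf_{\Psi^{\mathcal{NN}}}\ \max_{0\le i\le m}\big|\Psi^{\mathcal{NN}}(F_i)-\Psi(F_i)\big|,
$$
where the infimum runs over all its networks (4).

### 5.1 The optimal number of feature parameters

**Lemma 7 (Averaged networks give polyhedral cones).** *Consider an admissible architecture. For one of its modules and one $\theta\in\Theta$, let $P_\theta$ be the set of vectors $\Delta\psi$ with $\psi$ as in (3), and put $\ell=(m+1)N$.*

*(a) The set $P_\theta$ is a polyhedral cone in $\mathcal K$. It is generated by its extreme rays, of which there are at most $2^{\ell(\ell+d)}$.*

*(b) Let $\mathcal R\subset\mathcal K$ consist of the coordinate unit vectors and the unit vectors on the extreme rays of all cones $P_\theta$, for all modules. For every network, $\Delta\Psi^{\mathcal{NN}}$ is a non-negative combination of elements of $\mathcal R$.*

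*Proof.* (a) The vector $\Delta\psi$ depends linearly on the values $f_1,\dots,f_\ell$ of $\mathcal{NN}$ at the points $x^{(j)}(F_i;\theta)$, which we list as $u_1,\dots,u_\ell$. We use the standard convex interpolation conditions. Values $f_a$ are attainable exactly when there are vectors $p_a\in\mathbb R^d$, non-negative in the monotone coordinates, such that
$$
f_b\ge f_a+p_a\cdot(u_b-u_a)\qquad\text{for all }a,b. \tag{13}
$$
Necessity follows by taking subgradients. For sufficiency, take $\mathcal{NN}(u)=\max_a\,(f_a+p_a\cdot(u-u_a))$.

Thus $P_\theta$ is a linear image of a cone defined by at most $\ell(\ell+d)$ linear inequalities. Distinct faces of $P_\theta$ have distinct faces as preimages, which gives the bound. By admissibility and Lemma 6, $P_\theta\subset\mathcal K$. It therefore contains no line and is generated by its extreme rays.

(b) Let $(a_l)$ be a subgradient of $\Phi(\cdot,1)$ at $(\psi_l(F_0))_l$. Then $a_l\ge0$, and $\Delta\Psi^{\mathcal{NN}}\ge\sum_la_l\Delta\psi_l$ componentwise. ∎

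**Theorem 8 (Sharp number of feature parameters).** *Let $G$ be a closed proper subgroup of $SO(3)$, and let $V$ be a compact neighborhood of $I$ in $GL^+(3)$ or in $SL(3)$.*

*(a) Suppose that every module of an admissible, tame architecture has fewer than $\kappa$ feature parameters. Then $\operatorname{err}(\Psi_\beta)>0$ for almost every $\beta\in U$. In particular, the architecture is not universal on $V$.*

*(b) There is a tame module with $\kappa$ feature parameters, $N=d=1$ and outputs in $\mathcal P_G$ whose networks are universal on $V$.*

*Proof.* (a) Let $k<\kappa$ bound the number of feature parameters. For each module, consider the pairs $(\theta,\rho)$ such that $\rho$ is a unit vector on an extreme ray of $P_\theta$. By (13), this set is definable. By Lemma 7, it has finite fibers over $\theta$. Hence $\mathcal R$ and its closure $\overline{\mathcal R}$ are definable and have dimension at most $k$.

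By Lemma 6, $\overline{\mathcal R}\subset\mathcal K$, and the compact set $\operatorname{conv}\overline{\mathcal R}$ does not contain zero. The convex cone generated by $\overline{\mathcal R}$ is therefore closed.

Suppose that $\operatorname{err}(\Psi_\beta)=0$. Lemma 7 then gives a finite sum
$$
y(\beta)=\sum_ja_j\rho_j,\qquad a_j>0,\quad\rho_j\in\overline{\mathcal R}.
$$
We have $t(\beta)\cdot\rho_j\ge0$ and $t(\beta)\cdot y(\beta)=0$, so every $t(\beta)\cdot\rho_j$ vanishes. Lemma 5 shows that
$$
\pi(\beta):=\frac{y(\beta)}{|y(\beta)|}\in\overline{\mathcal R}.
$$

The map $\pi$ is semialgebraic on $U$, because $y(\beta)=\Delta h_\beta$. If $\pi(\tilde\beta)=\pi(\beta)$, then $t(\beta)\cdot y(\tilde\beta)=0$. Apply Lemma 5 to $y(\tilde\beta)$ and its slope $\gamma_{\tilde\beta}^{-1}\tilde\beta$. It gives $\tilde\beta\in\mathbb R\,\Gamma^0\beta$. The fibers of $\pi$ thus have dimension at most $r+1$, and
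$$
\dim\pi^{-1}(\overline{\mathcal R})\le k+r+1<18 .
$$
This set has measure zero in $U$.

(b) This part uses the known construction of Section 2.2. We include the argument to count its parameters.

Let $S$ be the space of pairs $(A,B)$ with $A$ upper triangular and, for transverse isotropy, also $A_{12}=0$. Then $\dim S=\kappa+1$. Every $\Gamma^0$-orbit meets $S$ in a point with $A_{11}\ge0$. Indeed, for transverse isotropy a rotation about $e_3$ from the right first makes the first two columns of $A$ orthogonal. In both cases, a rotation from the left then gives the required form.

Take $\Theta=\{\beta\in S:A_{11}=1\}\cong\mathbb R^\kappa$, the weight $w_1=1$, and the single monotone feature $h_\beta(F)$. It is semialgebraic, and the outputs lie in $\mathcal P_G$. By invariance, homogeneity and continuity in $\beta$, every function (1) is a uniform limit on $V$ of positive multiples of these features.

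Let $\Psi\in\mathcal P_G$ be finite and continuous on $V$, and let $\varepsilon>0$. Its representative $\widehat\Psi$ is the supremum of its affine minorants. For each point of $V$ there is thus a minorant $\langle\beta,M(F)\rangle+\mu\det F+c$ of $\Psi$ that exceeds $\Psi-\varepsilon$ near that point in $V$. Since $\Psi$ is invariant, $h_\beta+\mu\det+c$ is also a minorant.

By compactness, the maximum of finitely many such functions is within $\varepsilon$ of $\Psi$ on $V$. Replacing each $h_\beta$ by a nearby multiple of a feature gives a network (4) within $2\varepsilon$ of $\Psi$. ∎

Together with the isotropic theorem of Geuken et al. (2025), this covers every closed symmetry group:

| Material symmetry | Least number of feature parameters per module |
|---|---|
| Isotropy | 0 |
| Transverse isotropy | 13 |
| Any finite group | 14 |

**Remark 2 (Excluded designs).** Let $G$ be finite. Theorem 8 excludes all networks (4) assembled from any number of the following inputs:

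- fiber and area stretches $|Fa|$ and $|(\operatorname{cof}F)a|$, with trainable $a$ ($k\le3$);
- invariants $F^TF:H$ and $\operatorname{cof}(F^TF):H$, with trainable positive semidefinite $H$ ($k=6$);
- complete CSSV-NNs evaluated at $FD$, with trainable $D\in GL^+(3)$ ($k=9$).

These inputs may be mixed and supplemented by finitely many admissible fixed modules. The resulting networks from the listed inputs may also be averaged over $G$, since that average can be absorbed into $\Phi$.

**Remark 3 (Smooth targets).** As for the certificates of Schneider (2026), a positive gap persists for smooth energies. Let $d\gamma$ be the Haar probability measure on $\Gamma$, and put
$$
h^s_\beta(F)=s^{-1}\ln\int_\Gamma e^{s\langle\beta,\gamma M(F)\rangle}\,d\gamma .
$$
Choose smooth, convex, non-decreasing functions $\varphi_s$ that vanish on $(-\infty,0]$ and tend uniformly to $\max\{\cdot,0\}$ as $s\to\infty$. Consider
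$$
\varphi_s\big(h^s_\beta(F)-h^s_\beta(I)\big)+s^{-1}\big(|F|^2+|\operatorname{cof}F|^2-6-6\ln\det F\big),
$$
extended by $\infty$ for $\det F\le0$. This energy lies in $\mathcal P_G$, is smooth on $GL^+(3)$, and blows up as $\det F\to0^+$ or $|F|\to\infty$. By the arithmetic–geometric mean inequality, it is non-negative and vanishes exactly on $SO(3)$. It tends to $\Psi_\beta$ on the test states. Its error is therefore positive for large $s$ whenever $\operatorname{err}(\Psi_\beta)>0$.

### 5.2 The optimal error with fixed features

Consider admissible architectures with at most $n$ fixed modules, each with at most $N$ evaluations and $d$ inputs. Let $\mathcal E(n,N,d)$ be the infimum of $\sup_{\beta\in U}\operatorname{err}(\Psi_\beta)$ over all of them. Recall that this error is measured on the test states.

**Theorem 9 (Sharp rate on the test states).** *Let $G$ and $V$ be as in Theorem 8. For all $n,N,d\ge1$, with $\ell=(m+1)N$,*
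$$
C^{-1}\big(n\,2^{\ell(\ell+d)}\big)^{-2/\kappa}\ \le\ \mathcal E(n,N,d)\ \le\ C\,n^{-2/\kappa}.
$$
*For fixed $N$ and $d$, the optimal order is thus $n^{-2/13}$ for transverse isotropy and $n^{-1/7}$ for finite $G$.*

*Proof. Lower bound.* By Lemma 7, the set $\mathcal R$ has at most $n2^{\ell(\ell+d)}+m$ elements. Fix a slope $\alpha_\rho$ for each $\rho\in\mathcal R$. Lemma 6 gives $|\alpha_\rho|\le C$.

Suppose that $\operatorname{err}(\Psi_\beta)<\varepsilon$ for all $\beta\in U$. We may assume that $\varepsilon$ is smaller than a constant depending only on $G$ and $V$. For each $\beta$ there is a non-negative combination $y=\sum_\rho a_\rho\rho$ with $|y-y(\beta)|\le C\varepsilon$. By (11),
$$
\sum_\rho a_\rho\ge|y|\ge C^{-1},\qquad\sum_\rho a_\rho\,t(\beta)\cdot\rho\le C\varepsilon .
$$
Hence some $\rho$ satisfies $t(\beta)\cdot\rho\le C\varepsilon$. By (12), there is $c$ with
$$
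|\gamma_\beta\alpha_\rho-c\beta|+|\rho-c\,y(\beta)|\le C\sqrt\varepsilon .
$$
Since $|\rho|=1$, we have $|c|\ge C^{-1}$. Therefore $\beta$ lies within $C\sqrt\varepsilon$ of
$$
\{s\gamma\alpha_\rho:\ |s|\le C,\ \gamma\in\Gamma^0\}.
$$
This set is the image of a fixed compact $(r+1)$-dimensional manifold with boundary under a $C$-Lipschitz map. Its $C\sqrt\varepsilon$-neighborhood in $\mathbb R^{18}$ has volume at most $C\varepsilon^{(18-r-1)/2}=C\varepsilon^{\kappa/2}$. These neighborhoods cover $U$, so $|\mathcal R|\,\varepsilon^{\kappa/2}\ge C^{-1}$.

*Upper bound.* On the space $S$ from the proof of Theorem 8, put $p(\beta)=\sum_{i=0}^mh_\beta(F_i)$. Each term is non-negative, because orbits have mean zero. If all terms vanish, then $\beta$ is orthogonal to every $X_i$. The convex hull of these orbits has an interior point, so $\beta=0$. Thus $K=\{p\le1\}$ is a convex body in $S$ with zero in its interior.

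We use the theorem of Bronshtein and Ivanov (1975): a convex body in $\mathbb R^{\kappa+1}$ is within Hausdorff distance $\mathcal O(n^{-2/\kappa})$ of a polytope with at most $n$ vertices. After rescaling this polytope, for large $n$ we obtain $\beta_1,\dots,\beta_n\in K$ with
$$
K\subset(1+Cn^{-2/\kappa})\operatorname{conv}\{\beta_1,\dots,\beta_n\}.
$$
Every $\beta\in S$ is then a non-negative combination $\sum_ja_j\beta_j$ with $\sum_ja_j\le(1+Cn^{-2/\kappa})\,p(\beta)$. The differences
$$
\sum_ja_jh_{\beta_j}(F_i)-h_\beta(F_i),\qquad i=0,\dots,m,
$$
are non-negative by sublinearity in $\beta$. Their sum is at most $Cn^{-2/\kappa}p(\beta)$.

Use the $h_{\beta_j}$ as the monotone features of $n$ fixed modules with $N=d=1$. Every $\beta\in U$ is equivalent under $\Gamma^0$ to an element of $S$ of the same norm, and $\Psi_\beta-h_\beta$ is constant on the test states. This proves the bound for large $n$. Enlarging $C$ covers the remaining values. ∎

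## 6 Conclusion

In three dimensions, isotropy is the only material symmetry for which finitely many admissible modules with fixed features are universal for polyconvex energies. For every other symmetry, a tame architecture of the form (3)–(4) needs as many feature parameters as the Procrustes invariants have. Averaging over finitely many evaluations saves none of them. Trainable fiber directions, second-order structural tensors and CSSV-NNs in a learned reference configuration do not close the gap for finite symmetry groups.

The lower bounds use two properties of the networks: each module has finitely many evaluations, and it is admissible for every convex inner function with the prescribed monotonicity. They do not address modules that integrate the inner network over a continuum of inputs, or models that impose the constraints only through training. The dependence of Theorem 9 on $N$ and $d$ is not claimed to be optimal, and determining it remains open.
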